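# An Elementary Proof of Consistency for Shape-Constrained Functional Regression with Bernstein Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosal, Ghosh, Urbanek, Schrack and Zipunnikov (2022) estimate a shape-restricted coefficient in scalar-on-function regression (SOFR) by least squares over a Bernstein polynomial sieve. Their main theorem states that the estimator is consistent, and its proof relies on the asymptotic theory of spline estimators. A self-contained proof is given here using Pythagoras' theorem, the triangle inequality and the trace of a projection. It yields a finite-sample bound under fewer conditions. Two complements clarify the meaning of the theorem. Consistency also holds for prediction at a new curve, whereas a counterexample shows that the same conditions do not imply consistency pointwise, in $L_2$, or in the covariance norm.

## 1 Introduction

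In functional regression, the sign, monotonicity or curvature of a coefficient function is often known in advance. Building on Wang and Ghosh (2012), Ghosal et al. (2022) impose such knowledge through linear inequalities on Bernstein coefficients. Durbán et al. (2026) have since proposed an alternative based on penalized splines and conic optimization.

Theorem 1 of Ghosal et al. (2022) asserts consistency of the Bernstein estimator in SOFR. Their proof represents it as a projection of the unconstrained estimator and assumes that the Gram matrix converges to a nonsingular matrix. For consistency of the unconstrained estimator it then appeals to the literature, chiefly Theorem 3.1 of Cardot et al. (2003). The statistical work is done by that theorem, which concerns a different estimator, built from penalized B-splines.

In this article, we bound the error of the constrained estimator directly. We project the response onto the span of the design columns *and the true mean vector*. This projection removes all but a few dimensions of the noise, and it changes neither the truth nor the ranking of the candidate fits. The triangle inequality then finishes the proof. No unconstrained estimator, matrix inverse, spectral argument or convexity is used.

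Projecting the noise onto a low-dimensional space is a classical idea in fixed-design regression (Györfi et al., 2002, Theorem 11.1; Rigollet and Hütter, 2023, Theorem 3.3), and we claim no novelty for bounds of this type. The closest result is the oracle inequality for convex sets of Bellec (2018, Proposition 2.1), which could also be applied here and has better constants. It uses the variational inequality for convex projections and a projection onto a tangent cone. Adjoining the true mean makes both unnecessary. Our complement on new curves adapts the leave-one-out leverage argument of Forster and Warmuth (2002) and Mourtada et al. (2021). Wang (2026) gives a leave-one-out analysis under Lipschitz constraints.

Section 2 sets out the model and states the consistency results. Section 3 gives the counterexample, and Section 4 contains a short discussion. The whole proof of the main theorem is in Appendix A. Appendices B and C serve only the complements.

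## 2 Methodology

### 2.1 Modeling Framework

Write $\langle f,g\rangle=\int_0^1 f(t)g(t)\,dt$, and let $|\cdot|$ denote Euclidean length. The data $(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of a pair $(X,Y)$ and follow the SOFR model

$$
Y_i=\alpha+\langle X_i,\beta\rangle+\epsilon_i,\qquad E(\epsilon_i\mid X_i)=0. \tag{1}
$$

Let $\mathcal F$ be the class of functions with the required shape, and let $b_k(t)=\binom Nk t^k(1-t)^{N-k}$, where $N=N(n)\ge1$. The sieve $\mathcal F_N\subset\mathcal F$ consists of the polynomials $\sum_{k=0}^N\beta_kb_k$ whose coefficients satisfy a given finite, feasible system of linear inequalities. Ghosal et al. include a bound $\sum_k|\beta_k|\le L_N$ in the definition of the sieve and omit it from the fitting criterion. Our results cover both versions.

The constrained estimator is any measurable choice of

$$
(\hat\alpha,\hat\beta_c)\in\operatorname*{argmin}_{a\in\mathbb R,\ g\in\mathcal F_N}\ \sum_{i=1}^n\bigl(Y_i-a-\langle X_i,g\rangle\bigr)^2. \tag{2}
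$$

The minimum is attained because the attainable fitted vectors form a linear image of a polyhedron, which is closed. The design matrix has $N+2$ columns, and its $i$th row is $Z_i^T=(1,\langle X_i,b_0\rangle,\dots,\langle X_i,b_N\rangle)$.

### 2.2 Consistency of the Constrained Estimator

#### The measure of error

The statement of Ghosal et al. does not name a distance, but their proof does. Let $\beta_N\in\mathcal F_N$ converge uniformly to $\beta$. Let $\hat\theta$ and $\theta^0$ list the intercept and Bernstein coefficients of $(\hat\alpha,\hat\beta_c)$ and $(\alpha,\beta_N)$ respectively. The conclusion of their Appendix A is that

$$
\|\hat\theta-\theta^0\|_{\hat\Omega}\to0\ \text{ in probability},\qquad\text{where }\ \|x\|_{\hat\Omega}^2=x^T\hat\Omega x,\quad \hat\Omega=\frac1n\sum_{i=1}^nZ_iZ_i^T. \tag{3}
$$

We use the same seminorm, measured from the truth itself:

$$
\Delta_n^2=\frac1n\sum_{i=1}^n\bigl(\hat\alpha-\alpha+\langle X_i,\hat\beta_c-\beta\rangle\bigr)^2.
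$$

**Theorem 1.** *In model (1), let $\beta\in\mathcal F$ and assume the conditions of Ghosal et al. (2022):*

- *(H1) $\|X\|_{L_2}\le C_1$ almost surely.*
- *(H2) $\operatorname{Var}(Y\mid X)\le C_2$ almost surely.*
- *(H3) The covariance operator $\Gamma$ of $X$ has only positive, simple eigenvalues.*
- *(H4) For some $q\ge0$, the derivative $\beta^{(q)}$ exists and is Hölder with an exponent in $[0,1]$.*
- *(H5) $d_N:=\inf_{g\in\mathcal F_N}\|g-\beta\|_\infty\to0$ and $N\log N/n\to0$.*

*Then the estimator (2) is consistent: $E\Delta_n^2\to0$, and (3) holds. Moreover, (H1) and (H2) alone imply, for all $n$ and $N$,*

$$
\bigl(E\Delta_n^2\bigr)^{1/2}\le C_1d_N+2\sqrt{\frac{C_2(N+3)}{n}}. \tag{4}
$$

**Proof:** See Appendix A.

*Remark 1:* Conditions (H3) and (H4) are not used, and $N/n\to0$ can replace $N\log N/n\to0$. The design matrix may be singular. With no constraints, (4) also proves consistency of the unconstrained estimator, which is the step that the original proof imports.

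#### Prediction at a new curve

The loss $\Delta_n$ depends on the observed curves. Theorem 1 also leads to consistency in a fixed distance. With $X'$ an independent copy of $X$, put

$$
\rho(f,g)=E\min\{1,|\langle X-X',f-g\rangle|\},\qquad \|f\|_\Gamma^2=\operatorname{Var}\langle X,f\rangle.
$$

Under (H3), $\rho$ is a metric on $L_2[0,1]$, since $\rho(f,g)=0$ forces $\|f-g\|_\Gamma=0$ and hence $f=g$.

**Theorem 2.** *Assume (H1), (H2) and (H5), and let $X_0$ be a copy of $X$ independent of the data. Then, in probability,*

$$
\hat\alpha-\alpha+\langle X_0,\hat\beta_c-\beta\rangle\to0\qquad\text{and}\qquad\rho(\hat\beta_c,\beta)\to0.
$$

**Proof:** See Appendix B.

#### The role of the Gram matrix

*Remark 2:* The original proof also assumes that $\Omega=E\hat\Omega$ is nonsingular and that $\hat\Omega\to\Omega$. Nonsingularity follows from (H3). Convergence in the Frobenius norm follows from (H1). Indeed, the $b_k$ are nonnegative and sum to one, so $\sum_k|\langle X_i,b_k\rangle|\le C_1$ and

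$$
E\|\hat\Omega-\Omega\|_F^2\le E|Z_1|^4/n\le(1+C_1^2)^2/n. \tag{5}
$$

*Remark 3:* Under stronger readings of the assumptions, (3) passes directly to stronger norms.

- Suppose that $P(\hat\Omega\succeq c\,\Omega)\to1$ for some $c>0$. Then $\|\hat\beta_c-\beta\|_\Gamma\le\|\hat\theta-\theta^0\|_\Omega+C_1\|\beta_N-\beta\|_\infty\to0$ in probability.
- Suppose that the coefficient bound is imposed with $L_N^4/n\to0$. The coefficient vector of $f=\hat\beta_c-\beta_N$ has length at most $2L_N$. By (5), $\|f\|_\Gamma^2$ differs from the empirical variance of the $\langle X_i,f\rangle$ by $O_P(L_N^2/\sqrt n)$. That variance is at most $\|\hat\theta-\theta^0\|_{\hat\Omega}^2$, so again $\|\hat\beta_c-\beta\|_\Gamma\to0$ in probability.
- Suppose that $N$ is fixed. Then $\hat\Omega$ tends to a fixed positive definite matrix, so $|\hat\theta-\theta^0|\to0$ and $\|\hat\beta_c-\beta\|_\infty\to0$ in probability.

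## 3 A Counterexample for Stronger Norms

In this section, we show that the conclusions of Remark 3 cannot be drawn from (H1)–(H5) alone. The example uses a familiar weakness of least squares, its instability at rare points of high leverage (see Mourtada et al., 2021, Section 2).

### 3.1 Data Generating Scenario

Take the fixed-boundary constraint $\beta(0)=\beta(1)=0$, which is of the first type listed by Ghosal et al. Let $\phi_1,\phi_2,\dots$ be the Gram–Schmidt orthonormalization of $t^k(1-t)$, $k\ge1$. By the Weierstrass theorem, their span is uniformly dense in the continuous functions vanishing at $0$ and $1$. They therefore form an orthonormal basis of $L_2[0,1]$.

Put $p=\lfloor\sqrt n\rfloor$ and $N=p+1$. Without a coefficient bound, $\mathcal F_N=\operatorname{span}(\phi_1,\dots,\phi_p)$. Let $\alpha=0$, $\beta=0$, and

$$
X=\sum_{k\ge1}2^{-k}S_kU_k\phi_k.
$$

Here $U_k$ is uniform on $[-1,1]$, and $S_k$ equals $1$ with probability $2^{-k}$ and equals $2^{-k}$ otherwise. The error is standard normal, and all these variables are independent.

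### 3.2 Behavior of the Estimator

**Theorem 3.** *This scenario satisfies (H1)–(H5), and the minimizer (2) is almost surely unique for $n\ge2$. Nevertheless, $\hat\beta_c-\beta$ tends to infinity in probability in the covariance, $L_2$ and supremum norms, and $\hat\beta_c(t)$ is inconsistent at every $t\in(0,1)$. The same inconsistency occurs under a coefficient bound $L_N$ that grows fast enough.*

**Proof:** See Appendix C.

The original theorem does not restrict the growth of $L_N$. The scenario also satisfies the Gram matrix assumptions in the sense of Remark 2.

## 4 Discussion

Consistency of the shape-constrained Bernstein estimator rests on two facts: the sieve approximates $\beta$, and its dimension is $o(n)$. The proof uses nothing else about the basis or the constraints. It therefore applies equally to unpenalized spline sieves and to nonconvex restrictions such as unimodality, provided a minimizer exists.

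Theorem 1 establishes the result of Ghosal et al. (2022) in the loss used in their proof, and Theorem 2 extends it to a metric that does not depend on the sample. Theorem 3 shows that the pointwise, $L_2$, uniform and covariance-norm readings are false at the stated level of generality. We have not determined which of them hold for particular constraints such as monotonicity.

## Appendix A: Proof of Theorem 1

Fix $g\in\mathcal F_N$, and define vectors in $\mathbb R^n$ by

$$
m_i=\alpha+\langle X_i,\beta\rangle,\qquad \hat m_i=\hat\alpha+\langle X_i,\hat\beta_c\rangle,\qquad v_i=\alpha+\langle X_i,g\rangle.
$$

The response vector is $y=m+\epsilon$. Let $\Pi$ be the orthogonal projection onto the span of $m$ and the $N+2$ design columns. Its range contains $m$, $\hat m$ and $v$. In particular, $\Pi y=m+\Pi\epsilon$.

By (2), $|y-\hat m|^2\le|y-v|^2$. Subtracting $|y-\Pi y|^2$ from both sides gives $|\Pi y-\hat m|\le|\Pi y-v|$, by Pythagoras' theorem. Hence

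$$
|\hat m-m|\le|\hat m-\Pi y|+|\Pi\epsilon|\le|v-\Pi y|+|\Pi\epsilon|\le|v-m|+2|\Pi\epsilon|. \tag{6}
$$

By (H1), $|v-m|\le\sqrt n\,C_1\|g-\beta\|_\infty$. Given the curves, $\Pi$ is fixed and the errors are independent with mean zero. So (H2) gives

$$
E\bigl(|\Pi\epsilon|^2\mid X_1,\dots,X_n\bigr)=\sum_{i=1}^n\Pi_{ii}\operatorname{Var}(\epsilon_i\mid X_i)\le C_2\operatorname{tr}\Pi\le C_2(N+3).
$$

Since $\Delta_n=|\hat m-m|/\sqrt n$, taking root mean squares in (6) and then the infimum over $g$ proves (4). The right side of (4) tends to zero by (H5). Finally, $\|\hat\theta-\theta^0\|_{\hat\Omega}\le\Delta_n+C_1\|\beta_N-\beta\|_\infty$, which gives (3). ∎

## Appendix B: Proof of Theorem 2

Add an independent observation $(X_0,Y_0)$, keeping $N=N(n)$. Vectors are now indexed by $i=0,\dots,n$, with $m_i=\alpha+\langle X_i,\beta\rangle$ as before. The vectors $(a+\langle X_i,g\rangle)_{i=0}^n$, for $a\in\mathbb R$ and $g\in\mathcal F_N$, form a closed convex set $K$.

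Let $u\in K$ correspond to the original estimator $(\hat\alpha,\hat\beta_c)$. Let $w$ be the unique point of $K$ nearest to $(Y_0,\dots,Y_n)$, and put $z=w-u$. Neither fit can lower its own criterion by moving toward the other, so

$$
\sum_{i=1}^n(Y_i-u_i)z_i\le0\le\sum_{i=0}^n(Y_i-w_i)z_i.
$$

Subtracting gives $\sum_{i=1}^nz_i^2\le(Y_0-w_0)z_0$.

Let $H$ be the orthogonal projection onto the column space of the enlarged design matrix, and let $h=H_{00}=|He_0|^2$. Since $Hz=z$, the Cauchy–Schwarz inequality gives $z_0^2\le h|z|^2$. Thus $(1-h)z_0^2\le h\sum_{i=1}^nz_i^2$, and so

$$
(1-h)|z_0|\le h\,|Y_0-w_0|. \tag{7}
$$

The $n+1$ observations are exchangeable, and both $H$ and $w$ treat them symmetrically. Therefore

$$
Eh=\frac{E\operatorname{tr}H}{n+1}\le\frac{N+2}{n+1}\to0,\qquad E(w_0-m_0)^2=\frac{E|w-m|^2}{n+1}\to0,
$$

where the second limit follows from (4) for $n+1$ observations. In particular, $Y_0-w_0=\epsilon_0+o_P(1)$, and (7) gives $z_0=o_P(1)$. Hence $u_0-m_0=(w_0-m_0)-z_0=o_P(1)$, which is the first claim.

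Apply this claim to two independent new curves and subtract, to get $\langle X_0-X_0',\hat\beta_c-\beta\rangle=o_P(1)$. Bounded convergence then gives $E\rho(\hat\beta_c,\beta)\to0$. ∎

## Appendix C: Proof of Theorem 3

*The conditions.* We have $\|X\|_{L_2}^2\le\sum_k4^{-k}=1/3$, which is (H1). Conditions (H2), (H4) and (H5) are immediate. The operator $\Gamma$ is diagonal in the basis $(\phi_k)$, with eigenvalues

$$
\lambda_k=(x^3+x^4-x^5)/3,\qquad x=2^{-k}.
$$

This polynomial is strictly increasing on $(0,1/2]$, and $\lambda_k\ge8^{-k}/3$. Thus (H3) holds.

*A variance bound.* Write $\hat\beta_c=\sum_{k\le p}\hat c_k\phi_k$. Then $\hat c=(\hat\alpha,\hat c_1,\dots,\hat c_p)^T$ is the ordinary least squares estimator for the regressors $1,\langle X_i,\phi_1\rangle,\dots,\langle X_i,\phi_p\rangle$. Let $G$ be their unnormalized Gram matrix, indexed by $0,\dots,p$. The nonconstant regressors have a joint density and $n\ge p+1$, so $G$ is almost surely invertible. Given the curves, $\hat c$ is centered normal with covariance $G^{-1}$.

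With probability at least $1-n2^{-p}\to1$, all $n$ curves have $S_p=2^{-p}$, and then $G_{pp}\le n16^{-p}$. When this inequality holds, Cauchy–Schwarz gives, for every vector $a$,

$$
\operatorname{Var}(a^T\hat c\mid X_1,\dots,X_n)=a^TG^{-1}a\ge a_p^2/G_{pp}\ge16^pa_p^2/n.
$$

A normal variable with standard deviation $s$ lies in $[-M,M]$ with probability at most $M/s$. Hence, for deterministic vectors $a$ and along any sequence of sample sizes tending to infinity,

$$
16^pa_p^2/n\to\infty\quad\Longrightarrow\quad|a^T\hat c|\to\infty\ \text{ in probability}. \tag{8}
$$

*Norms.* Take $a=\sqrt{\lambda_p}\,e_p$, for which $16^pa_p^2/n\ge2^p/(3n)\to\infty$. By (8),

$$
\|\hat\beta_c\|_\infty\ge\|\hat\beta_c\|_{L_2}\ge\|\hat\beta_c\|_\Gamma\ge\sqrt{\lambda_p}\,|\hat c_p|\to\infty\quad\text{in probability}.
$$

*Point values.* Fix $t\in(0,1)$. Suppose that $\sum_k\phi_k(t)^2$ were finite. Then $|f(t)|\le C\|f\|_{L_2}$ would hold on the span of the $\phi_k$, and hence for all continuous $f$ vanishing at $0$ and $1$. A narrow tent function centered at $t$ contradicts this. So $\phi_p(t)^2\ge2^{-p}$ for infinitely many $p$. Along the corresponding sample sizes $n=p^2$, (8) with $a=(0,\phi_1(t),\dots,\phi_p(t))^T$ gives $|\hat\beta_c(t)|\to\infty$ in probability.

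*The coefficient bound.* Each value of $N$ arises from only finitely many $n$. Choose $L_N$ so large that, for each of these $n$, the estimator above satisfies the bound with probability at least $1-1/N$. The estimators with and without the bound then coincide with probability tending to one. ∎
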